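\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{LL}{Lemma}
\newtheorem{TT}{Theorem}
\newtheorem{PP}{Proposition}
\newtheorem{RR}{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\norm}{\mathfrak{N}}
\newcommand{\Li}{\mathrm{Li}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}{\noindent{\em Proof:} }
\newcommand{\eof}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}

\title{\Large\bf A single class field tower can have polynomially many small primes at every scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
For an infinite unramified Galois extension $L$ of a number field, let $\Phi_L(q)$ be the limiting number of prime ideals of norm at most $q$ per unit of genus $\log\sqrt{|\Delta|}$. This quantity governs Lenstra's codes from geometry of numbers. Under the generalized Riemann hypothesis (GRH), Ihara's inequality bounds it by $\sqrt q/\log q$. The constructions of Lenstra and Liang reach $q^{1/4-o(1)}$, but each of their towers is built for one value of $q$.

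We prove, without GRH, that every quadratic field with at least $332$ ramified primes has a {\em single} such extension $L$ with
\[
\Phi_L(q)\geq q^{1/16-o(1)}\ \text{ as } q\to\infty,
\qquad
\Phi_L(q)\geq q^{1/4-o(1)}\ \text{ along a sequence } q\to\infty .
\]
Thus the Tsfasman--Vladut zeta function of $L$ has abscissa of convergence at least $1/4$, whereas GRH allows at most $1/2$. Moreover, {\em every} prime $P$ of the quadratic field has residue degree at most $2^{1+\log^*\norm(P)}$ in $L$, where $\log^*$ is the iterated logarithm.

As an application, for every length $n$ and arbitrary alphabet sizes $q_1,\dots,q_n$, we replace the Gilbert--Varshamov loss $n\log 2$ in the weighted Singleton bound by $O(1+\sum_i\ve(q_i))$. Here $\ve(q)=q^{-2^{-4-\log^*q}}$, and under GRH one can take $\ve(q)=q^{-1/17}$. For every odd prime power $q$ we also obtain one tower of curves over $\FF_q$ with at least $Q^{1/8-o(1)}$ points per unit of genus over all the fields $\FF_Q$ with $Q=q^{8e}$.
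\end{abstract}

\section{Introduction}

Let $E$ be a number field with discriminant $\Delta_E$, and let $N_q(E)$ be the number of its prime ideals of norm at most $q$. Lenstra \cite{Len} obtained $q$-ary codes by reducing the integers of $E$ in a box modulo these ideals. The available length is $N_q(E)$, and $\log\sqrt{|\Delta_E|}$ plays the part of the genus in a Goppa code. The ratio of the two is therefore the counterpart of the ratio of points to genus on which the codes of Tsfasman, Vladut, and Zink \cite{TVZ} depend.

Long codes come from towers. Let $L$ be an infinite unramified Galois extension of a number field $K$, written as an increasing union of finite Galois extensions $K_j/K$. For a prime ideal $P$ of $K$, let $\norm(P)$ be its norm and $f(P)\leq\infty$ its residue degree in $L/K$. Since $|\Delta_{K_j}|=|\Delta_K|^{[K_j:K]}$, we have
\begin{equation}
\Phi_L(q):=\lim_{j\to\infty}\frac{N_q(K_j)}{\log\sqrt{|\Delta_{K_j}|}}
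=\frac{1}{\log\sqrt{|\Delta_K|}}\sum_{\norm(P)^{f(P)}\leq q}\frac1{f(P)}.
\label{eq:Phi}
\end{equation}
The jumps $\phi_q$ of this function are invariants introduced by Tsfasman and Vladut \cite{TV}, who attach to $L$ the zeta function $\zeta_L(s)=\prod_q(1-q^{-s})^{-\phi_q}$.

In 1983, Ihara \cite{Iha} raised the question of how many primes can have finite residue degree in such an extension. Under GRH he proved an analogue of the Drinfeld--Vladut bound \cite{DV}, which implies
\begin{equation}
\Phi_L(q)\leq \frac{\sqrt q}{\log q}.
\label{eq:Ihara}
\end{equation}
Two kinds of constructions are known in the other direction. Both rest on the theorem of Golod and Shafarevich \cite{GS}.

In the first kind, $q$ is given and the tower is chosen afterwards. Inert primes of a quadratic field split in its Hilbert class field, and with $\ell$ ramified primes about $\ell^2/4$ of them can be kept split in an infinite tower. This gives $\Phi_L(q)\geq q^{1/4-o(1)}$ for the chosen $q$. Lenstra \cite{Len} worked with class field towers under GRH. In 2024, Liang \cite{Lia} used this construction unconditionally to obtain, for every integer $q$, long $q$-ary codes whose rate is within $q^{-1/6+o(1)}$ of the Singleton bound. The ground field and its discriminant change with $q$, and only finitely many primes are controlled.

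In the second kind, the tower is fixed. Hajir, Maire, and Ramakrishna \cite{HMR} found towers of bounded root discriminant in which infinitely many primes split completely and every Frobenius element has finite order. They kill powers of Frobenius elements that are deep enough to preserve the Golod--Shafarevich inequality. The cost of killing an $f$th power decays exponentially in $f$. A direct use of this method gives $f(P)=O(\log\norm(P))$ and hence $\Phi_L(q)\geq\exp(c\sqrt{\log q})$ for large $q$. To our knowledge, no fixed tower was known to satisfy $\Phi_L(q)\geq q^c$ for some $c>0$ and infinitely many $q$. In other words, no $\zeta_L$ was known to have a positive abscissa of convergence.

\subsection{Main results in this paper}

Put $T_0=1$ and $T_{s+1}=2^{T_s}$, and let $\log^*x$ be the least $s\geq0$ with $x\leq T_s$. Our main result is the following.

\begin{TT}
\label{thm:main}
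Let $K$ be a quadratic field in which at least $332$ primes ramify. There is an infinite Galois pro-$2$ extension $L/K$, unramified at all finite and infinite places, with the following properties.

1) Every prime ideal $P$ of $K$ satisfies $f(P)\leq 2^{1+\log^*\norm(P)}$.

2) As $x\to\infty$, at least $x/(\log x)^{1+o(1)}$ prime ideals of norm at most $x$ have $f(P)\leq16$.

3) Along a sequence $x\to\infty$, at least $x^{1-o(1)}$ prime ideals of norm at most $x$ have $f(P)\leq4$.

4) If GRH holds and $\theta\in(\frac12,1]$ is fixed, then, as $x\to\infty$, at least $x^{\theta-o(1)}$ prime ideals of norm in $(x-x^\theta,x]$ have $f(P)\leq8$.
\end{TT}

The bound in 1) cannot be replaced by a constant. Otherwise, by Chebotarev's theorem, the finitely generated group $\mathrm{Gal}(L/K)$ would have finite exponent, and it would be finite by Zelmanov's theorem \cite{Zel}.

Parts 2)--4) show that the true order of growth in Ihara's problem is a power of $q$, already for one tower.

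\begin{TT}
\label{thm:Phi}
The extension $L/K$ of Theorem~\ref{thm:main} satisfies
\[
\liminf_{q\to\infty}\frac{\log\Phi_L(q)}{\log q}\geq\frac1{16},
\qquad
\limsup_{q\to\infty}\frac{\log\Phi_L(q)}{\log q}\geq\frac14 .
\]
In particular, the abscissa of convergence of $\zeta_L$ is at least $1/4$. Under GRH, $1/16$ can be replaced by $1/8$, and the abscissa lies in $[1/4,1/2]$.
\end{TT}

Thus one tower attains, infinitely often, the exponent $1/4$ of the towers built for a single $q$. We do not reach the exponent $1/2$ of (\ref{eq:Ihara}), and we do not know whether it can be reached.

Since $L$ has many primes at all scales, it can serve alphabets of unrelated sizes within one code. Let $q_1,\dots,q_n\geq2$ be integers, and write $\ZZ_q=\{0,\dots,q-1\}$. As is usual for Chinese remainder codes \cite{GRS}, give the $i$th position the weight $\log q_i$. For $0<W\leq\sum_i\log q_i$, let $\alpha(W)$ be the largest size of a subset of $\ZZ_{q_1}\times\dots\times\ZZ_{q_n}$ in which any two distinct words agree on positions of total weight less than $W$. The greedy argument of Gilbert and the projection argument of Singleton give
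\[
W-n\log2\ \leq\ \log\alpha(W)\ <\ W+\max_i\log q_i .
\]
We replace the loss $\log2$ at each position by a loss that depends only on the alphabet at that position and tends to zero as this alphabet grows.

\begin{TT}
\label{thm:codes}
Let $\ve(q)=q^{-2^{-4-\log^*q}}$. There is an absolute constant $C$ such that, for all $n$, $q_1,\dots,q_n$, and $W$ as above,
\[
\log\alpha(W)\geq W-C\Big(1+\sum_{i=1}^n\ve(q_i)\Big).
\]
Under GRH, the same holds with $\ve(q)=q^{-1/17}$.
\end{TT}

When all $q_i$ are equal, this is weaker than Liang's bound. What is new is that there is no restriction on the length or on the relative sizes of the alphabets.

For curves, the Riemann hypothesis is a theorem, and the method yields one tower that is polynomially good over infinitely many constant field extensions at once.

\begin{TT}
\label{thm:curves}
For every odd prime power $q$, there is an infinite tower $X_0\leftarrow X_1\leftarrow\cdots$ of unramified covers of smooth projective absolutely irreducible curves over $\FF_q$, of genus $g(X_j)\geq2$, such that
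\[
\lambda(Q)=\lim_{j\to\infty}\frac{|X_j(\FF_Q)|}{g(X_j)}
\]
satisfies $\lambda(Q)\geq Q^{1/8-o(1)}$ for $Q=q^{8e}$, $e\to\infty$. Moreover, $\lambda(Q)\geq Q^{1/4-o(1)}$ along an infinite sequence of powers $Q$ of $q$.
\end{TT}

The proofs combine the cutting of towers from \cite{HMR} with the weighted deficiency of Ershov \cite{Ers} and of Ershov and Jaikin-Zapirain \cite{EJ}. Passing to the Frattini subgroup exponentiates the weighted deficiency, while it at most doubles the power of an element needed to enter the subgroup. We rescale the weights at every such step and keep track of the cost of conjugation under the whole group. After $j$ steps, the number of $2^{j+1}$th powers that can be killed is an exponential tower of height $j$. Torsion groups with comparably slow growth of element orders were constructed by Petschick \cite{Pet} from actions on trees. Here both the group and the elements are prescribed by arithmetic.

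Section~\ref{sec:weights} develops the weights. Section~\ref{sec:cut} proves a proposition on pro-$2$ groups, from which the four theorems are deduced in Sections~\ref{sec:main}--\ref{sec:curves}.

\section{Weighted bases of free pro-$2$ groups}
\label{sec:weights}

The weighted Schreier formula and the rescaling of weights in this section are due in substance to \cite{Ers} and \cite{EJ}. We prove them in the form that we need. Subgroups are closed, and generation is topological. We write $[g,h]=ghg^{-1}h^{-1}$, and $N^*$ denotes the Frattini subgroup of a pro-$2$ group $N$, which is generated by squares and commutators.

Let $N$ be a free pro-$2$ group with a finite basis $X$. Its completed group algebra $\Lambda_N=\FF_2[[N]]$ is the ring of noncommutative power series in the elements $x-1$, $x\in X$ \cite[Chapter~7]{Koc}. A {\em weighted basis} is such a basis together with a function $w:X\to(0,1)$. The monomial $(x_1-1)\cdots(x_k-1)$ has weight $w(x_1)\cdots w(x_k)$. For $a\in\Lambda_N$, let $|a|$ be the largest weight of a monomial occurring in $a$, with $|0|=0$. Then
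\[
|a+b|\leq\max(|a|,|b|),\qquad |ab|\leq|a||b|,
\]
the balls around $0$ are closed, and multiplication by an element of $N$ is an isometry.

Extend $w$ to $N$ by $w(g)=|g-1|$. Then $w(g)=w(g^{-1})\leq\max_{x\in X}w(x)$, and
\[
w(gh)\leq\max(w(g),w(h)),\quad w(g^2)\leq w(g)^2,\quad w([g,h])\leq w(g)w(h).
\]
For a finite list $R$ of elements of $N$, put $w(R)=\sum_{r\in R}w(r)$.

We use two observations, both obtained by expanding in monomials. First, let $(X',w')$ be a weighted basis of an open subgroup $N'$, with norm $|\cdot|'$. Then
\begin{equation}
w(x')\leq w'(x')\ \text{ for all }x'\in X'
\quad\Longrightarrow\quad
|a|\leq|a|'\ \text{ for all }a\in\Lambda_{N'}.
\label{eq:compare}
\end{equation}
Second, for $v\leq1$, say that an automorphism $\varphi$ of $N$ has {\em size at most $v$} if $|\varphi(a)-a|\leq v|a|$ for all $a\in\Lambda_N$. For this it is enough that
\begin{equation}
|\varphi(x)-x|\leq v\,w(x)\quad\text{for all }x\in X.
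\label{eq:size}
\end{equation}
Indeed, on substituting $(x-1)+(\varphi(x)-x)$ for each factor of a monomial, every new term gains a factor of at most $v$. Conjugation by $g\in N$ has size at most $w(g)$, because $gag^{-1}-a=((g-1)a-a(g-1))g^{-1}$.

\begin{LL}
\label{lem:schreier}
Let $y\in X$ and $v=w(y)$. Let $N'$ be the subgroup of index $2$ containing $X\setminus\{y\}$. Give its basis
\[
X'=\{y^2\}\cup\{x,\ [y,x]\mid x\in X,\ x\neq y\}
\]
the weights $w'(y^2)=v^2$, $w'(x)=w(x)$, and $w'([y,x])=v\,w(x)$. Then
\[
w'(X')-1=(1+v)(w(X)-1),
\]
and the norm $|\cdot|'$ of this weighted basis is the restriction of $|\cdot|$ to $\Lambda_{N'}$.
\end{LL}

\pf
The set $X'$ is a basis by Schreier's theorem, and its total weight is $v^2+(1+v)(w(X)-v)$. This gives the identity. By (\ref{eq:compare}), it remains to prove $|a|'\leq|a|$.

On $\Lambda_{N'}$, put $\varphi(a)=yay^{-1}$ and $\partial a=\varphi(a)-a$. We check that $\varphi$ has size at most $v$ for $|\cdot|'$. It fixes $y^2$. For $x\neq y$ and $c=[y,x]$, we have $\partial x=(c-1)x$, so $|\partial x|'=v\,w(x)$. In characteristic $2$,
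\[
y^2xy^{-2}-x=\partial^2x=(\partial c)\varphi(x)+(c-1)\partial x .
\]
Since $y^2\in N'$, the left side has norm at most $v^2w(x)$, and so does the last term. Hence $|\partial c|'\leq v^2w(x)=v\,w'(c)$, and (\ref{eq:size}) applies.

With $u=y-1$ we have $\Lambda_N=\Lambda_{N'}\oplus\Lambda_{N'}u$. Define $\|a+bu\|=\max(|a|',v|b|')$. For $x\neq y$, clearly $\|(x-1)z\|\leq w(x)\|z\|$ for all $z\in\Lambda_N$. Also
\[
u(a+bu)=\big(\partial a+\varphi(b)(y^2-1)\big)+\big(\varphi(a)+\partial b\big)u,
\]
which shows $\|uz\|\leq v\|z\|$. So the value of $\|\cdot\|$ on any monomial is at most its weight, and $\|z\|\leq|z|$ for all $z$. For $z\in\Lambda_{N'}$ this is the required inequality.
\eof

The next lemma is the source of the exponential gain.

\begin{LL}
\label{lem:descent}
Let $R$ and $T$ be finite lists in $N$, and let $N^+$ be generated by $N^*$, $R$, and $T$. There are a chain $N=N^{(0)}\supset\dots\supset N^{(s)}=N^+$ with steps of index $2$ and elements $y_i\in N^{(i-1)}\setminus N^{(i)}$ such that $h=\prod_i(1+w(y_i))$ has the following properties.

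1) $h\geq2^{w(X)-w(R)-w(T)}$.

2) $N^+$ has a weighted basis $X^+$ whose norm is the restriction of $|\cdot|$, and $w(X^+)-1=h(w(X)-1)$.

3) The normal closure of $R$ in $N$ is the normal closure in $N^+$ of a finite list $R^+$ with $w(R^+)\leq h\,w(R)$.
\end{LL}

\pf
Go through $X$ in order of increasing weight, and select greedily a subset $Y=\{y_1,\dots,y_s\}$ that is a basis of the $\FF_2$-space $N/N^+$. For each $x\in X\setminus Y$, there is a product $z_x$ of elements of $Y$ of weight at most $w(x)$ such that $xz_x\in N^+$. Replace $x$ by $xz_x$ and keep its weight. By (\ref{eq:compare}), applied in both directions, the norm does not change. So we may assume that $X\setminus Y$ is a basis of $N^+/N^*$.

The elements of $R$ and $T$ span this space, so their coordinate matrix has a nonzero minor of order $|X\setminus Y|$. A nonzero term of this minor assigns to the elements $x\in X\setminus Y$ distinct entries $r_x$ of the two lists such that the monomial $x-1$ occurs in $r_x-1$. Then $w(x)\leq w(r_x)$, and therefore
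\[
w(Y)\geq w(X)-w(R)-w(T).
\]
Since $1+v\geq2^v$ for $v\in[0,1]$, this proves 1).

Apply Lemma~\ref{lem:schreier} to $y_1,\dots,y_s$ in turn. All new basis elements lie in $N^*$. Thus, after $i$ steps, the basis consists of $y_{i+1},\dots,y_s$ and elements of $N^+$. Comparing indices gives $N^{(i)}=\langle y_{i+1},\dots,y_s\rangle N^+$, and 2) follows.

At the $i$th step, adjoin to the current list of relators their commutators with $y_i$. The new list lies in $N^+$, and its normal closure in $N^{(i)}$ is the normal closure of the old list in $N^{(i-1)}$. Its weight has grown by a factor of at most $1+w(y_i)$. This proves 3).
\eof

\begin{LL}
\label{lem:rescale}
Let $0<\mu\leq1$, and let $\tilde w$ be the weight on $N$ defined by $\tilde w(x)=\mu w(x)$ for $x\in X$. Then $\tilde w(g)\leq\mu w(g)$ for all $g\in N$. An automorphism of size at most $v$ for $w$ has size at most $v$ for $\tilde w$.
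\end{LL}

\pf
The weight of every nonconstant monomial is multiplied by at most $\mu$. Apply this to $g-1$ and to $\varphi(x)-x$, which have no constant term, and use (\ref{eq:size}).
\eof

Now let $N$ be an open normal subgroup of a free pro-$2$ group $F$. We say that a weighted basis of $N$ has {\em cost} $\Theta$ if there are a chain $F=F_0\supset\dots\supset F_s=N$ with steps of index $2$, elements $g_i\in F_{i-1}\setminus F_i$, and numbers $v_i\leq1$ such that conjugation by $g_i$ has size at most $v_i$ on $N$, and $\Theta=\prod_i(1+v_i)$.

\begin{LL}
\label{lem:cost}
If a weighted basis of $N$ has cost $\Theta$, then the normal closure in $F$ of any $r\in N$ is the normal closure in $N$ of a finite list of weight at most $\Theta\,w(r)$.
\end{LL}

\pf
Start with $r$. For $i=1,\dots,s$, adjoin to the current list all commutators $[g_i,z]$ with $z$ in the list. As before, this passes from normal generators in $F_{i-1}$ to normal generators in $F_i$. The new elements lie in $N$, and $w([g_i,z])=|g_izg_i^{-1}-z|\leq v_iw(z)$.
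\eof

\section{Cutting a pro-$2$ group at every scale}
\label{sec:cut}

For an integer $d\geq330$, define
\[
t_0=\lfloor d/30\rfloor,\quad t_{j+1}=2^{t_j},\qquad M_0=1,\quad M_{j+1}=2^{2dM_j}.
\]
The number $t_j$ will count the relations imposed at level $j$, and $M_j$ will bound the index at that level. We have
\begin{equation}
M_j^{\,j+1}\leq t_{j+1}\qquad(j\geq0).
\label{eq:growth}
\end{equation}
To see this, we show by induction that $t_{j+1}\geq2d(j+2)M_j$. As $t_0\geq11$, we have $t_1\geq120(t_0+1)\geq4d$. The inequality for $j$ gives $t_{j+2}\geq M_{j+1}^{\,j+2}\geq2d(j+3)M_{j+1}$. This completes the induction and proves (\ref{eq:growth}) as well.

\begin{PP}
\label{prop:cut}
Let $G$ be a pro-$2$ group with generator rank $d\geq330$ and relation rank at most $6d/5$. Let $S_1\subseteq S_2\subseteq\cdots$ be sets with $|S_j|\leq t_j$, and let an element $g_P\in G$ be given for each $P\in\bigcup_jS_j$. Then there are open normal subgroups $G=H_0\supsetneq H_1\supsetneq\cdots$ of $G$, with intersection $H$, satisfying the following conditions.

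1) $[G:H_j]\leq M_j$.

2) If $P\in S_j$ and $g_P\in H_i$, where $0\leq i\leq j$, then the order of $g_P$ in $G/H$ divides $2^{j-i+1}$.

3) Among the $P\in S_{j+2}$ with $g_P\in H_j$, a proportion of at least $1/M_{j+1}$ have $g_P\in H_{j+1}$.
\end{PP}

\pf
Take a minimal presentation $G=F/Z_0$, where $F$ is free on a set $X_0$ of size $d$ and $Z_0$ is the normal closure of a list $R_0$ of at most $6d/5$ elements of $F^*$. Lift the elements $g_P$ to $F$, keeping their names.

We construct open normal subgroups $N_j$ of $F$, weighted bases $(X_j,w_j)$ of $N_j$ with cost $\Theta_j$, and finite lists $R_j$ in $N_j$. The normal closure $Z_j$ of $R_j$ in $N_j$ will be normal in $F$. We maintain the two inequalities
\begin{align}
w_j(g)&\leq t_j/\Theta_j\quad\text{for all }g\in N_j,\label{eq:small}\\
w_j(X_j)-w_j(R_j)-1&\geq\rho_jt_j,\qquad \rho_j:=5-\sum_{i=1}^j\frac2{t_i}\geq4.\label{eq:def}
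\end{align}

Start with $N_0=F$, $\Theta_0=1$, and $w_0=1/2$ on $X_0$. Then (\ref{eq:small}) is clear. An element of $F^*$ has weight at most $1/4$, so the left side of (\ref{eq:def}) is at least $d/5-1\geq5t_0$. We pass from level $j$ to level $j+1$ in three steps.

\smallskip
{\em Step 1: the subgroup.}
Choose $\sigma\in N_j$ so that the number of $P\in S_{j+2}$ with $g_P\in\sigma N_j^*$ is as large as possible. By Lemma~\ref{lem:cost} and (\ref{eq:small}), the normal closure of $\sigma$ in $F$ is the normal closure in $N_j$ of a list $T$ with $w_j(T)\leq t_j$.

Apply Lemma~\ref{lem:descent} to $N_j$, $R_j$, and $T$, and put $N_{j+1}=N_j^+$. This group is the product of $N_j^*$, $Z_j$, and the normal closure of $\sigma$ in $F$, so it is normal in $F$. By (\ref{eq:def}),
\[
h\geq2^{3t_j}=t_{j+1}^3 .
\]
In particular, $N_{j+1}\neq N_j$. The norm of the basis $X^+$ is the restriction of the old norm. Hence the bounds on the sizes of the old conjugations remain valid, and conjugation by $y_i$ has size at most $w_j(y_i)$. Joining the two chains shows that $X^+$ has cost $\Theta_{j+1}:=h\Theta_j$.

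\smallskip
{\em Step 2: the weights.}
Put $X_{j+1}=X^+$, and multiply its weights by
\[
\mu=\frac{t_{j+1}}{h\,t_j}\leq1
\]
to obtain $w_{j+1}$. By Lemma~\ref{lem:rescale}, the cost is still $\Theta_{j+1}$, and every element of $N_{j+1}$ now has weight at most $\mu t_j/\Theta_j=t_{j+1}/\Theta_{j+1}$. This is (\ref{eq:small}) at level $j+1$. Moreover,
\begin{equation}
w_{j+1}(X_{j+1})-w_{j+1}(R_j^+)\geq\mu h\big(w_j(X_j)-1-w_j(R_j)\big)\geq\rho_jt_{j+1}.
\label{eq:mid}
\end{equation}

\smallskip
{\em Step 3: the relations.}
For $P\in S_{j+1}$, let $\gamma_P$ be the first of $g_P,g_P^2,g_P^4,\dots$ that lies in $N_{j+1}$. By Lemma~\ref{lem:cost}, the normal closure of $\gamma_P^2$ in $F$ is normally generated in $N_{j+1}$ by a list of weight at most
\[
\Theta_{j+1}\Big(\frac{t_{j+1}}{\Theta_{j+1}}\Big)^2\leq\frac{t_{j+1}^2}{h}\leq\frac1{t_{j+1}}.
\]
Let $R_{j+1}$ consist of $R_j^+$ and all these lists. Its normal closure $Z_{j+1}$ is normal in $F$ and contains $Z_j$. The added weight is at most $1$, so (\ref{eq:mid}) gives
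\[
w_{j+1}(X_{j+1})-w_{j+1}(R_{j+1})-1\geq\rho_jt_{j+1}-2=\rho_{j+1}t_{j+1}.
\]
This completes the construction.

\smallskip
The groups $Z_j$ increase, the groups $N_j$ decrease, and $Z_j\subseteq N_j$. Thus every $Z_j$ lies in $\bigcap_iN_i$. Put $H_j=N_j/Z_0$.

If $[F:N_j]\leq M_j$, then $N_j$ has rank at most $dM_j$, and so $[N_j:N_j^*]\leq2^{dM_j}$. Since $M_j2^{dM_j}\leq M_{j+1}$, condition 1) follows by induction. The same bound and the choice of $\sigma$ give 3).

Finally, each quotient $N_i/N_{i+1}$ has exponent $2$. If $P\in S_j$ and $g_P\in N_i$ with $i\leq j$, then $g_P^{2^{j-i}}$ lies in $N_j$, and it is a power of the element $\gamma_P$ used at level $j$. Its square therefore lies in $Z_j$. This proves 2).
\eof

\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:Phi}}
\label{sec:main}

Let $G$ be the Galois group of the maximal pro-$2$ extension of $K$ that is unramified at all places. Its generator rank $d$ is the $2$-rank of the class group of $K$, which is at least $332-2=330$ by genus theory. By Shafarevich's bound, its relation rank is at most $d$ plus the $2$-rank of the unit group of $K$ (see \cite[Chapter~11]{Koc} or \cite[Chapter~X, \S7]{NSW}). Hence it is at most $d+2\leq6d/5$.

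Let $S_j$ be the set of prime ideals of $K$ of norm at most $t_j$. At most two of them lie over each rational prime, so $|S_j|\leq2\pi(t_j)\leq t_j$. Let $g_P\in G$ be a Frobenius element at $P$. Apply Proposition~\ref{prop:cut}, and let $K_j$ and $L$ be the fixed fields of $H_j$ and $H$. Then $L/K$ is an infinite unramified Galois pro-$2$ extension, $[K_j:K]\leq M_j$, and for $j\geq\max(i,1)$,
\begin{equation}
\norm(P)\leq t_j\ \text{ and }\ P\text{ splits completely in }K_i
\quad\Longrightarrow\quad f(P)\mid2^{j-i+1}.
\label{eq:key}
\end{equation}

Let $\pi_i(x)$ be the number of prime ideals of $K$ of norm at most $x$ that split completely in $K_i$. We need the following form of the effective Chebotarev theorem.

\begin{LL}
\label{lem:cheb}
Let $m=[K_i:K]$. If $x\geq x_0(K)$ and $m^4\leq\log x$, then
\[
\pi_i(x)\geq \frac{x}{2m\log x}.
\]
Under GRH, $\pi_i(x)=\Li(x)/m+O_K(\sqrt x\log x+m)$ for all $x\geq2$.
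\end{LL}

\pf
We have $[K_i:\QQ]=2m$ and $\log|\Delta_{K_i}|=m\log|\Delta_K|$. The second assertion is thus a case of Theorem~1.1 of Lagarias and Odlyzko \cite{LO}. Their Theorem~1.3 states that, for $\log x\geq20m(\log|\Delta_{K_i}|)^2$,
\[
\Big|\pi_i(x)-\frac{\Li(x)}m\Big|\leq\frac{\Li(x^\beta)}m+O\Big(x\exp\big(-c\sqrt{(\log x)/m}\,\big)\Big).
\]
Here the constants are absolute, and the first term is present only if $\zeta_{K_i}$ has an exceptional zero $\beta$. Since $\QQ\subset K\subseteq K_i$ is a tower of normal extensions, Stark's bound \cite{Sta}, \cite[Theorem~1.4]{LO} gives
\[
1-\beta\gg\min\big(1/\log|\Delta_{K_i}|,\ |\Delta_{K_i}|^{-1/(2m)}\big)\gg_K1/m .
\]
If $m^4\leq\log x$ and $x$ is large, then the condition on $x$ holds, and both error terms are $o(x/(m\log x))$.
\eof

{\em Proof of 1).}
Let $j=\log^*\norm(P)\geq1$. Then $\norm(P)\leq T_j\leq t_j$, and we apply (\ref{eq:key}) with $i=0$.

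\smallskip
{\em Proof of 2).}
For large $x$, choose $j$ with $t_j<x\leq t_{j+1}$. By (\ref{eq:growth}),
\[
[K_{j-2}:K]\leq t_{j-1}^{1/(j-1)}\leq(\log_2x)^{1/(j-1)}=(\log x)^{o(1)}.
\]
Lemma~\ref{lem:cheb} gives $\pi_{j-2}(x)\geq x/(\log x)^{1+o(1)}$. The primes counted here have $f(P)\mid16$, by (\ref{eq:key}) at level $j+1$.

\smallskip
{\em Proof of 3).}
Take $x=t_{j+2}$ and let $j\to\infty$. By (\ref{eq:growth}),
\[
M_j\leq(\log_2x)^{1/(j+1)},\qquad M_{j+1}\leq x^{1/(j+2)}.
\]
The first bound and Lemma~\ref{lem:cheb} give $\pi_j(x)\geq x^{1-o(1)}$. The second bound and condition 3) of Proposition~\ref{prop:cut} then give
\[
\pi_{j+1}(x)\geq\pi_j(x)/M_{j+1}\geq x^{1-o(1)}.
\]
These primes have $f(P)\mid4$, by (\ref{eq:key}) at level $j+2$. The field $K_{j+1}$ need not be small enough for the unconditional part of Lemma~\ref{lem:cheb}; this is why the coset of $\sigma$ was included in Step~1.

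\smallskip
{\em Proof of 4).}
If $t_j<x\leq t_{j+1}$, then $[K_{j-1}:K]\leq t_j^{1/j}=x^{o(1)}$. Under GRH, Lemma~\ref{lem:cheb} gives $\pi_{j-1}(x)-\pi_{j-1}(x-x^\theta)\geq x^{\theta-o(1)}$. These primes have $f(P)\mid8$, by (\ref{eq:key}) at level $j+1$. This proves Theorem~\ref{thm:main}.

\smallskip
For Theorem~\ref{thm:Phi}, insert 2), 3), and 4) into (\ref{eq:Phi}), with $q=x^{16}$, $q=x^4$, and $q=x^8$, respectively, taking $\theta=1$ in 4). If the product for $\zeta_L(s)$ converges at some $s>0$, then $\sum_q\phi_qq^{-s}$ converges, and so $\Phi_L(q)=O(q^s)$. This forces $s\geq1/4$. Under GRH, (\ref{eq:Ihara}) and partial summation give convergence for $s>1/2$.
\eof

\section{Proof of Theorem~\ref{thm:codes}}
\label{sec:codes}

Fix a real quadratic field $K$ with $332$ ramified primes, and take $L$ from Theorem~\ref{thm:main}. For every power $m$ of $2$, the infinite pro-$2$ group $\mathrm{Gal}(L/K)$ has an open normal subgroup of index $m$. Its fixed field $E$ is totally real of degree $2m$, and $\Delta_E=\Delta_K^m$. In this section, $\ve$ is either of the two functions in Theorem~\ref{thm:codes}, with GRH assumed for the second.

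\begin{LL}
\label{lem:window}
There is a constant $q_0$, independent of $E$, with the following property. For every $q\geq q_0$, at least $m/\ve(q)$ prime ideals of $E$ have a power whose norm lies in $[qe^{-\ve(q)},q]$.
\end{LL}

\pf
For the first function, put $b=2^{2+\log^*q}$ and $x=q^{1/b}$, so that $\ve(q)=x^{-1/4}$. As $q\to\infty$, we have $x\to\infty$, and eventually $b\leq\log x$. By Ingham's theorem \cite{Ing}, the interval $(x-x^{2/3},x]$ contains at least $x^{2/3}/(2\log x)$ primes $p$ when $x$ is large.

Choose a prime $P$ of $K$ above each such $p$. Since $\norm(P)\leq p^2\leq q$, part 1) of Theorem~\ref{thm:main} gives $f(P)\mid b/2$. Thus at least $2m/b$ primes of $E$ lie above $P$, and each has a power of norm $p^b$. For large $q$,
\[
q\geq p^b\geq q\exp(-2bx^{-1/3})\geq qe^{-\ve(q)},
\]
and the number of prime ideals obtained is at least $mx^{2/3}/(b\log x)\geq m/\ve(q)$.

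Under GRH, put $x=q^{1/8}$, so that $\ve(q)=x^{-8/17}$. Use part 4) with $\theta=0.51$. It gives $x^{0.51-o(1)}$ primes $P$, each lying below at least $m/8$ primes of $E$. Each of the latter has a power of norm $\norm(P)^8\in[q\exp(-16x^{-0.49}),q]$. Since $8/17<0.49$, the assertion follows.
\eof

Given $q_1,\dots,q_n$, put $\Sigma=1+\sum_i\ve(q_i)$, and choose $m$ with $\Sigma\leq m\leq2\Sigma$. List the positions with $q_i\geq q_0$ in order of decreasing $\ve(q_i)$. If $i$ is the $k$th position in this list, then $k\,\ve(q_i)\leq m$, so Lemma~\ref{lem:window} offers at least $k$ prime ideals for it. We can therefore assign distinct prime ideals to these positions, one after another. Let $\mathfrak a_i$ be the power given by the lemma. For $q_i<q_0$, let $\mathfrak a_i$ be the ring of integers $O_E$.

The ideals $\mathfrak a_i$ are pairwise coprime, $\norm(\mathfrak a_i)\leq q_i$, and
\[
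\eta:=\sum_{i=1}^n\log\frac{q_i}{\norm(\mathfrak a_i)}=O(\Sigma)
\]
with an absolute implied constant.

We now follow Lenstra's construction \cite{Len}. Put $B=e^{W-\eta}$. The real embeddings make $O_E$ a lattice of covolume $\sqrt{\Delta_E}$ in $\mathbb R^{2m}$. By averaging, some translate of a half-open axis-parallel cube of volume $B$ contains a set $\Omega$ of at least $B/\sqrt{\Delta_E}$ lattice points. Map $a\in\Omega$ to the word $(a\bmod\mathfrak a_i)_i$, using arbitrary injections $O_E/\mathfrak a_i\to\ZZ_{q_i}$.

Suppose that the words of distinct $a,a'\in\Omega$ agree on the set $A$. Then
\[
\prod_{i\in A}\norm(\mathfrak a_i)\leq|\mathrm N_{E/\QQ}(a-a')|<B,
\]
so that $\sum_{i\in A}\log q_i<\log B+\eta=W$. In particular, the two words are distinct. Hence
\[
\log\alpha(W)\geq\log|\Omega|\geq W-\eta-m\log\sqrt{\Delta_K}\geq W-C\Sigma ,
\]
as required.
\eof

\section{Proof of Theorem~\ref{thm:curves}}
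\label{sec:curves}

Let $X_0$ be the smooth projective model of $y^2=D(T)$, where $D\in\FF_q[T]$ is monic, squarefree, of odd degree, and has $331$ irreducible factors. It has one rational point $\infty$ at infinity. Let $G$ be the Galois group of the maximal unramified pro-$2$ extension of its function field in which $\infty$ splits completely.

The generator rank $d$ of $G$ is the $2$-rank of the group of rational points of the Jacobian, which is $330$. The function field form of Shafarevich's bound (see \cite[Chapter~X, \S7]{NSW}, \cite{Ser}) shows that the relation rank is at most $d+1$, since the units away from $\infty$ form the cyclic group $\FF_q^*$.

There are at most $4q^e$ places of degree at most $e$. We may therefore apply Proposition~\ref{prop:cut} to Frobenius elements, with $S_j=\{P\mid4q^{\deg P}\leq t_j\}$. Let $X_j\to X_0$ be the cover corresponding to $H_j$, of degree $m_j\leq M_j$. It is absolutely irreducible because $\infty$ splits, and $g(X_j)-1=m_j(g(X_0)-1)$. The ratio $|X_j(\FF_Q)|/m_j$ does not increase with $j$, so $\lambda(Q)$ exists.

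Let $e\to\infty$, and suppose that $i=i(e)$ satisfies $m_i=q^{o(e)}$. By Weil's bound, $X_i$ has $(1+o(1))q^e$ points over $\FF_{q^e}$. At most $q^{e/2+o(e)}$ of them lie over places of $X_0$ of degree less than $e$. The others lie over places of degree $e$ that split completely in $X_i$, and each such place accounts for $em_i$ points. So there are $q^{e-o(e)}$ such places.

For any large $e$, choose $j$ with $t_j<4q^e\leq t_{j+1}$, and take $i=j-1$. Then $m_i\leq t_j^{1/j}=q^{o(e)}$ by (\ref{eq:growth}). By condition 2) of Proposition~\ref{prop:cut}, the places just found have residue degree dividing $8$ throughout the tower. Each of them contributes $em_k$ points to $X_k(\FF_{q^{8e}})$, for every $k$. Hence $\lambda(q^{8e})\geq q^{e-o(e)}$.

Finally, let $j\to\infty$, let $e$ be the largest integer with $4q^e\leq t_j$, and again take $i=j-1$. We still have $m_i=q^{o(e)}$. Now the places lie in $S_j$, so their residue degrees divide $4$. Hence $\lambda(q^{4e})\geq q^{e-o(e)}$ for these $e$.
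\eof

\end{document}
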